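# Interpolation vs maximum margin in fixed dimension: How much margin does the square loss give up?

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare the hard-margin support vector machine (SVM) with minimum-norm interpolation of the binary labels, when both use the same kernel on a $D$-dimensional domain. Let $\rho_n$ be the largest squared ratio of their margins over all training sets of at most $n$ points. For Fourier features with weights $|k|^{-m}$, we determine the order of $\rho_n$ for every $m>D$. It equals $1$ for $m\le 2$ and is bounded for $m<3$. It then grows like $\ln n$ at $m=3$ and like $n^{(m-3)/(D-1)}$ for $m>3$, until it becomes infinite at $m=D+2$. The same orders hold for Matérn kernels. We next show that no choice of kernel removes the gap: every continuous universal kernel has $\rho_n\gtrsim\ln n$ if $D=3$ and $\rho_n\gtrsim n^{(D-3)/(D-1)}$ if $D\ge4$, and this exponent is optimal. Thus least squares with a universal kernel can approximate the maximum margin within a constant factor *only in dimensions one and two*. Finally, for $D\ge 2$ and $m\ge3$, we show that the gap can appear in the 0-1 test error.

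## 1. Introduction

A kernel classifier that fits its training data can be obtained in two standard ways. The square loss leads to the minimum-norm interpolator of the labels. The hinge and logistic losses lead to the hard-margin SVM (Soudry et al., 2018). In experiments the two often perform alike (Rifkin, 2002). Muthukumar et al. (2021) proved that with enough Gaussian features they are, with high probability, the same function.

That paper also contains an observation which its theory does not cover. Its Figure 1 uses Fourier features on a circle with weights $\lambda_k=k^{-m}$. The two solutions agree below $m=2$ and visibly differ at $m=3$. For $1<m<2$ the weights are summable, so the paper's overparameterization condition fails, and the agreement needs another explanation.

This suggests a question about the feature map alone:

> *Over all training sets of size $n$, how much margin can be lost by using the square loss? Can the kernel be chosen so that little is ever lost?*

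We answer the first question up to constant factors for these weights, in every input dimension. We answer the second among all continuous universal kernels.

### 1.1 Contributions

Theorem 1 identifies three thresholds for the weights $|k|^{-m}$ in dimension $D$. The square loss

- gives exactly the SVM on every training set if and only if $m\le2$;
- keeps a fixed fraction of the maximum margin if and only if $m<3$;
- keeps a fraction depending only on $n$, which we determine, if and only if $m<D+2$.

The main step is an upper bound that holds for arbitrary point configurations. It shows that a flat, finely sampled class boundary is the worst case up to constants.

Theorem 2 gives a lower bound for every continuous universal kernel, with no assumption of stationarity, smoothness or spectral decay. Together, the two theorems determine the best growth exponent of $\rho_n$ in every dimension.

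Theorem 3 shows that, for $D\ge2$ and $m\ge3$, the SVM can have vanishing test error on noiseless data while least squares fails for every ridge parameter.

## 2. Related work

### 2.1 The role of the training loss function

The equivalence found by Muthukumar et al. (2021) was sharpened by Hsu, Muthukumar and Xu (2021) and by Ardeshir, Sanford and Hsu (2021). Kaushik et al. (2023) extended it to kernels, including Fourier features, when a residual Gram matrix is close to a multiple of the identity. Lai and Muthukumar (2023) bounded the directional distance between the interpolator and the solutions for other losses in high effective dimension. These results rest on concentration of Gram matrices. We fix the kernel and allow every training set, so no such concentration is available. We know of no earlier determination of the worst-case ratio in this setting.

### 2.2 Insights from function spaces

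Clipping the SVM to $[-1,1]$ produces an interpolator. Clipping contracts Dirichlet norms (Beurling and Deny, 1959), and it is bounded on the Sobolev space $H^s$ for $0<s<3/2$ (Bourdaud and Meyer, 1991; Oswald, 1992). With $s=m/2$, these classical facts account for our upper bounds when $m<3$.

Beyond that range, the known estimates for smooth clipping are superlinear in the norm (see Bourdaud and Sickel, 2011). They do not bound $\rho_n$, because the SVM norm is unbounded over training sets of a fixed size. Our proof uses local polynomial approximation as in Dorronsoro (1985), a decomposition adapted to the data as in Fefferman, Israel and Luli (2014), and a stopping-time argument in the style of David and Semmes (1991).

### 2.3 Limits of kernel classification

Paccolat, Spigler and Wyart (2021) studied the SVM at a flat class boundary through scaling arguments. Cui et al. (2023) compared SVM and ridge learning curves under a Gaussian design.

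The closest precedent for Theorem 2 is Daniely, Linial and Shalev-Shwartz (2014). They proved lower bounds for agnostic learning with arbitrary kernels by showing that averages over nearby parallel slices are close. We use a fixed-dimensional form of that idea, based on the classical smoothing property of the Radon transform (Natterer, 1986). Yehudai and Shamir (2019) give related obstructions to representing a single neuron by random features.

## 3. Setup

### 3.1 Basic notation

The input space $\mathcal X$ is the torus $\mathbb T^D=\mathbb R^D/\mathbb Z^D$ or a cube in $\mathbb R^D$. We write $x_1$ for the first coordinate of $x$, $\mathbf e_1$ for the first basis vector, and $\hat f(k)$ for Fourier coefficients. The constants $c,C$, and those implicit in $\asymp$ and $\gtrsim$, may depend on the kernel and on $D$. They do not depend on $n$ or on the data.

### 3.2 Data, interpolation, and the SVM

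Let $K$ be a continuous positive semidefinite kernel with reproducing kernel Hilbert space $\mathcal H$. Predictors have an unpenalized intercept, so they belong to $\mathcal F=\mathcal H+\mathbb R$, with seminorm
$$\|f\|=\min\{\|h\|_{\mathcal H}: f=h+b,\ b\in\mathbb R\}.$$
We call $K$ *universal* if $\mathcal F$ is dense in $C(\mathcal X)$. A *training set* $S=\{(X_i,Y_i)\}$ has distinct inputs and labels in $\{-1,1\}$, with both labels present.

**Definition 1.** For a universal kernel, let
$$f_{\rm int}=\arg\min\{\|f\|: f(X_i)=Y_i\ \forall i\},\qquad f_{\rm SVM}=\arg\min\{\|f\|: Y_if(X_i)\ge1\ \forall i\}.$$
Their normalized margins are $1/\|f_{\rm int}\|$ and $1/\|f_{\rm SVM}\|$. Define
$$\rho(S)=\frac{\|f_{\rm int}\|^2}{\|f_{\rm SVM}\|^2}\ge1,\qquad \rho_n=\sup_{|S|\le n}\rho(S).$$

This ratio also determines the angle between the two weight vectors $h_{\rm int},h_{\rm SVM}\in\mathcal H$. The optimality conditions give $h_{\rm SVM}=\sum_i\alpha_iK(X_i,\cdot)$, where $\sum_i\alpha_i=0$ and $\alpha_i\ne0$ only if $f_{\rm SVM}(X_i)=Y_i$. Hence $\langle h_{\rm SVM},h_{\rm int}-h_{\rm SVM}\rangle=0$, and
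$$\cos^2\angle(h_{\rm int},h_{\rm SVM})=1/\rho(S).$$
In particular, $\rho(S)=1$ exactly when the two solutions coincide.

### 3.3 Featurization

**Definition 2 (Polynomial-decay ensemble).** For $m>D$, use all Fourier features on $\mathbb T^D$ with weights $\lambda_k=|k|^{-m}$. Then
$$K(x,x')=\sum_{k\in\mathbb Z^D\setminus\{0\}}|k|^{-m}e^{2\pi ik\cdot(x-x')},\qquad \|f\|^2=\sum_{k\ne0}|k|^m|\hat f(k)|^2 .$$

This kernel is universal, and $m>D$ is the condition for the weights to be summable. For $D=1$ it is the Fourier model of Muthukumar et al. (2021), with infinitely many features and a free constant feature.

## 4. Approximating the maximum margin by interpolation

### 4.1 Result

**Theorem 1.** *For the polynomial-decay ensemble, the following hold.*

1. *$\rho_n=1$ for all $n$ if and only if $m\le2$.*
2. *If $2<m<3$, then $1<\sup_n\rho_n<\infty$.*
3. *If $3\le m<D+2$, then*
$$\rho_n\asymp\begin{cases}\ln n,& m=3,\\ n^{(m-3)/(D-1)},& m>3.\end{cases}$$
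4. *If $m\ge D+2$, then $\rho_n=\infty$ for every $n\ge\lfloor m/2\rfloor+2$.*

The proof is in Appendix B. Part 1 recovers the threshold observed by Muthukumar et al. (2021). In the summable range, the agreement below $m=2$ needs neither regular spacing nor any assumption on the labels.

**Remark 1 (Matérn kernels).** On a cube, the Matérn kernel of smoothness $\nu$ has $\mathcal H=H^{m/2}$ with $m=D+2\nu$, up to equivalence of norms (Wendland, 2005, Chapter 10). Identify the cube with $[-\frac14,\frac14]^D\subset\mathbb T^D$. By Sobolev extension, the two optimal seminorms are within constant factors of their values on the torus. The examples in Appendix B.5 can be restricted to this cube at the cost of a constant. So the orders in Theorem 1 hold for Matérn kernels. For the Laplace kernel, $m=D+1$, which gives $\rho_n\asymp\ln n$ for $D=2$ and $\rho_n\asymp n^{(D-2)/(D-1)}$ for $D\ge3$.

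**Remark 2 (The intercept).** If $f=h+b$ takes both signs, then $|b|\le\sup|h|\le C\|h\|_{\mathcal H}$. So when $\mathcal H$ contains the constants, removing the intercept changes $\rho_n$ by at most a constant factor.

### 4.2 Path to analysis: Counting mixed cubes

Put $\xi=m-D$. A bump of height one and width $\ell$ has squared seminorm of order $\ell^{-\xi}$. Suppose the classes face each other across a flat gap of width $1/N$. The SVM can use a smooth function of slope $N$, at cost $N^2$. The interpolator must level off in each of $N^{D-1}$ cells along the gap, at cost $N^{D-1}N^{\xi}=N^{m-1}$. The two costs cross at $m=3$.

To handle arbitrary data, extend all functions and inputs periodically to $\mathbb R^D$. Let $\mathcal D_j$ be the dyadic subcubes of $Q_0=[0,1)^D$ of side $2^{-j}$. For such a cube $Q$, let $\ell_Q$ be its side and $Q^*$ its closed concentric triple. Note that $Q\subseteq P$ implies $Q^*\subseteq P^*$.

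Call $Q$ *mixed* if $Q^*$ contains inputs of both labels. There are finitely many mixed cubes, and the parent of a mixed cube is mixed. Each level has at most $4^Dn$ of them. Set
$$W=\sum_{Q\text{ mixed}}\ell_Q^{-\xi},\qquad \Lambda(n)=\sum_{l\ge0}2^{l(\xi-2)}\min\{2^{l(D-1)},n\}.$$

**Proposition 1.** *If $D<m<D+2$, every training set with at most $n$ points satisfies*
$$\|f_{\rm int}\|^2\le CW\qquad\text{and}\qquad W\le C\Lambda(n)\|f_{\rm SVM}\|^2 .$$

It follows that $\rho_n\le C\Lambda(n)$. The terms of $\Lambda(n)$ equal $2^{l(m-3)}$ while $2^{l(D-1)}\le n$, and decrease geometrically afterwards. This gives the upper bounds in parts 2 and 3.

The second inequality is the harder one. As long as a separating function stays close to one polynomial across scales, its sign changes can occupy only as many cubes as a hypersurface does. Once it moves away from that polynomial, it pays in seminorm. We charge each mixed cube to the scales over which this departure occurs.

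## 5. A lower bound for every universal kernel

Theorem 1 leaves open whether a differently designed kernel could do much better. The next result rules this out.

**Theorem 2.** *Let $K$ be any continuous universal kernel on $\mathcal X$. For all sufficiently large $n$,*
$$\rho_n\ge\begin{cases}c\ln n,& D=3,\\ c\,n^{(D-3)/(D-1)},& D\ge4.\end{cases}$$

The proof is in Appendix C. Averaging any bounded feature map over parallel hyperplanes gives, for almost every direction, a curve with $(D-1)/2$ square-integrable derivatives. From $D=3$ onwards this amounts to at least one full derivative. A step across nearby hyperplanes then costs much more than a linear function that separates them.

**Corollary 1.** *A continuous universal kernel with $\sup_n\rho_n<\infty$ exists if and only if $D\le2$. For $D\ge3$,*
$$\inf_K\ \limsup_{n\to\infty}\frac{\ln\rho_n}{\ln n}=\frac{D-3}{D-1},$$
*where the infimum is over continuous universal kernels.*

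*Proof.* Theorem 2 gives the lower bounds. For the upper bounds use Theorem 1 and Remark 1, taking $D<m<3$ when $D\le2$ and letting $m\downarrow D$ when $D\ge3$. ∎

For $D=3$ this determines the exponent but not the exact order. The lower bound is $\ln n$, and for each $\varepsilon>0$ some kernel achieves $O(n^\varepsilon)$.

**Remark 3.** The same argument shows that for $D\ge3$, the space $\mathcal F$ of a continuous universal kernel is never closed under $f\mapsto|f|$ (Appendix C.3). For $D\le2$, the Bourdaud–Meyer theorem supplies such spaces.

## 6. Examining the consequences for test error

For $m<3$, margin bounds such as that of Bartlett and Mendelson (2002) give the same guarantee for both solutions, up to a constant, on every sample. For $m\ge3$ the guarantees can differ. This alone does not separate the test errors, since Muthukumar et al. (2021) showed that a classifier can generalize when its margin bound is vacuous. We therefore prove a separation directly.

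Let $\mathcal C(f)=\Pr[Yf(X)\le0]$. For $\tau>0$, let $f_\tau$ minimize $\sum_i(f(X_i)-Y_i)^2+\tau\|f\|^2$, and put $f_0=f_{\rm int}$.

**Theorem 3.** *Consider the polynomial-decay ensemble with $D\ge2$ and $m\ge3$. There are a constant $\beta>0$ and distributions $\mathbb P_n$, with noiseless labels $Y=\operatorname{sgn}\sin(2\pi x_1)$ and $\Pr[Y=1]=\beta$, such that for $n$ independent samples from $\mathbb P_n$:*

1. *$\mathcal C(f_{\rm SVM})\to0$ in probability;*
2. *with probability tending to one, $\mathcal C(f_\tau)\ge3\beta/4$ for all $\tau\ge0$ simultaneously.*

The proof is in Appendix D. For $D\ge2$, the theorem covers every $m$ for which $\rho_n$ is unbounded. We do not determine whether the test errors can separate when $2<m<3$.

## Appendix A. Technical lemmas

Appendices A, B and D concern the polynomial-decay ensemble. Put $r=\lfloor m/2\rfloor$, so that $r+1>m/2$. Let $\Pi_i$ be the projection onto frequencies $2^i\le|k|<2^{i+1}$. Then $\|f\|^2\asymp\sum_{i\ge0}2^{im}\|\Pi_if\|_{L^2}^2$.

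Given $f\in\mathcal F$, let $p_Q$ be a best uniform approximation to $f$ on $Q^*$ among polynomials of degree at most $r$. For the unit cube, use instead the constant $p_{Q_0}=\hat f(0)$. Write $E(Q)=\sup_{Q^*}|f-p_Q|$.

The first two lemmas are standard Littlewood–Paley estimates, proved here for completeness.

**Lemma 1.** $\sum_Q\ell_Q^{-\xi}E(Q)^2\le C\|f\|^2$.

*Proof.* Cauchy–Schwarz gives $E(Q_0)\le C\|f\|$, since $m>D$.

Let $g$ be a trigonometric polynomial with frequencies below $2^{i+1}$, and let $j\ge i$. The rescaled Sobolev inequality reads
$$\sup_{Q^*}|g|^2\le C\sum_{|\alpha|\le D}\ell_Q^{2|\alpha|-D}\int_{Q^*}|\partial^\alpha g|^2 .$$
Summing over $Q\in\mathcal D_j$ gives
$$\sum_{Q\in\mathcal D_j}\sup_{Q^*}|g|^2\le C2^{jD}\|g\|_{L^2}^2. \tag{1}$$

Put $a_i=2^{im/2}\|\Pi_if\|_{L^2}$, and let $E_i(Q)$ be the approximation error of $\Pi_if$. For $1\le j\le i$, approximate by zero, cover each $Q^*$ by cubes of level $i$, and apply (1) at level $i$. For $j>i$, use a Taylor polynomial and apply (1) to the derivatives of order $r+1$. This yields
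$$2^{j\xi}\sum_{Q\in\mathcal D_j}E_i(Q)^2\le Ca_i^2\begin{cases}2^{-(i-j)\xi},&j\le i,\\ 2^{-(j-i)(2r+2-m)},&j>i.\end{cases}$$
Both factors decay geometrically in $|i-j|$. Since $E(Q)\le\sum_iE_i(Q)$, the triangle inequality and Young's convolution inequality finish the proof. ∎

**Lemma 2.** *Let $g=\sum_{j\ge0}g_j$ be a finite sum of smooth periodic functions. Suppose that $|\partial^\alpha g_j|\le C2^{j|\alpha|}$ for $|\alpha|\le r+1$, and that $g_j$ is supported on a set of measure at most $CM_j2^{-jD}$. Then $\|g\|^2\le C'\sum_jM_j2^{j\xi}$.*

*Proof.* Put $b_j^2=M_j2^{j\xi}$. The hypotheses give $\|g_j\|_{L^2}\le C2^{-jm/2}b_j$ and $\|\nabla^{r+1}g_j\|_{L^2}\le C2^{j(r+1-m/2)}b_j$. Hence
$$2^{im/2}\|\Pi_ig_j\|_{L^2}\le Cb_j\min\{2^{(i-j)m/2},\,2^{(j-i)(r+1-m/2)}\}.$$
Sum over $j$ and apply Young's inequality. ∎

We use Lemma 2 with a partition of unity. Fix a smooth $\chi\ge0$ supported in $(-1,2)^D$ whose integer translates sum to one. Rescale it to $Q$ and periodize to obtain $\chi_Q$. On the torus, $\chi_Q$ is supported in $Q^*$, and $\sum_{Q\in\mathcal D_j}\chi_Q=1$.

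**Lemma 3.** *Let $N\ge8$, and let $\Omega$ be a finite nonempty set of frequencies with $1\le k_1\le N/4$. Put*
$$V=\sum_{k\in\Omega}k_1^2|k|^{-m},\qquad s_\Omega(x)=\frac N{4V}\sum_{k\in\Omega}k_1|k|^{-m}\sin(2\pi k\cdot x).$$
*Then $s_\Omega$ is odd, $\|s_\Omega\|^2=N^2/(32V)$, and $s_\Omega(t\mathbf e_1)\ge Nt$ for $0\le t\le1/N$.*

*Proof.* Use $\|\sin(2\pi k\cdot x)\|^2=|k|^m/2$, and $\sin u\ge2u/\pi$ on $[0,\pi/2]$. ∎

We need two choices of $\Omega$. Both contain $\mathbf e_1$, so both have $V\ge1$.

- For $\Omega_1=\{k\mathbf e_1:1\le k\le N/4\}$, the function $s_{\Omega_1}$ depends only on $x_1$. If $m=3$, then $V\gtrsim\ln N$.
- For $\Omega_2=\{k:k_1\ge1,\ |k|\le N/4\}$, we have $V\gtrsim\ln N$ if $m=D+2$.

## Appendix B. Proof of Theorem 1

### B.1 Exact equality

Let $m\le2$, so that $D=1$. By Parseval's identity, $\|f\|^2$ is a constant multiple of
$$\int_0^1\!\!\int_{\mathbb R}\frac{|f(x+t)-f(x)|^2}{|t|^{1+m}}\,dt\,dx\quad(m<2),\qquad\text{or of}\qquad\int_0^1|f'|^2\quad(m=2).$$
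Clipping to $[-1,1]$ increases neither expression. The clipped SVM interpolates the labels, so $\rho(S)=1$.

Conversely, suppose $\rho_n=1$ for all $n$. Take the regular grid of $N^D$ points, with $N\ge5$. The least squared seminorm of a function with values $u$ on the grid is a quadratic form $u^\top Lu$, where $L$ is symmetric and $L\mathbf 1=0$.

Let $y$ have label $-1$ at one grid point $b$ and label $+1$ elsewhere. By assumption, $y$ minimizes the form under the SVM constraints. Increasing $y_a$ is feasible for $a\ne b$, so $0\le(Ly)_a=-2L_{ab}$. Therefore
$$u^\top Lu=\tfrac12\sum_{a\ne b}|L_{ab}|\,|u_a-u_b|^2 .$$
Extend the form to complex vectors by adding its values on the real and imaginary parts. For $u(x)=e^{2\pi ix_1}$ we have $|u_a^2-u_b^2|\le2|u_a-u_b|$. So the form at $u^2$ is at most four times the form at $u$.

For $q=1,2$, minimizing over the coefficients of the aliases of $u^q$ shows that the form at $u^q$ equals
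$$\Big(\sum_{k\in q\mathbf e_1+N\mathbb Z^D}|k|^{-m}\Big)^{-1}.$$
This tends to $q^m$ as $N\to\infty$. Hence $2^m\le4$. This proves part 1 and the strict lower bound in part 2.

### B.2 Proposition 1: Constructing an interpolator

Let $M_j$ be the number of mixed cubes in $\mathcal D_j$, and let $U_j\subseteq\mathbb T^D$ be the union of their triples. Then $U_{j+1}\subseteq U_j$, and $U_j$ is empty for large $j$.

Let $c_Q$ be the label of some input in $Q^*$, or $0$ if there is none. Put $u_j=\sum_{Q\in\mathcal D_j}c_Q\chi_Q$. The function $u_0$ is constant, and $u_j(X_i)=Y_i$ whenever $X_i\notin U_j$.

Let $\zeta_j$ be the sum of $\chi_Q$ over those $Q\in\mathcal D_j$ for which $Q^*$ meets $U_j$. It equals one on $U_j$, and its support has measure at most $CM_j2^{-jD}$. Define
$$f=u_0+\sum_{j\ge0}\zeta_j\,(u_{j+1}-u_j).$$
At an input $X_i$, either $\zeta_j=1$ or $u_{j+1}=u_j=Y_i$. The sum therefore telescopes to $f(X_i)=Y_i$. Lemma 2 gives $\|f_{\rm int}\|^2\le\|f\|^2\le CW$.

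### B.3 Proposition 1: Counting flat cubes

From here to the end of B.4, let $f=f_{\rm SVM}$. For dyadic cubes $Q\subseteq P$, say that $Q$ is *flat in* $P$ if
$$\sum_{R:\ Q\subseteq R\subseteq P}\frac{\ell_Q}{\ell_R}\,E(R)\le c_0 .$$
The constant $c_0=c_0(D,r)>0$ is fixed by the next lemma.

**Lemma 4.** *If $c_0$ is small enough and $Q$ is flat in $P$, then $g=f-p_P$ satisfies*
$$|g(x)-g(x')|\le\tfrac1{16}\max\{1,\ |x-x'|_\infty/\ell_Q\}\qquad(x\in Q^*,\ x'\in P^*).$$

*Proof.* Let $t$ denote the maximum on the right. Let $R$ be the smallest cube with $Q\subseteq R\subseteq P$ and $x'\in R^*$. If $R\ne Q$, minimality gives $\ell_R/2<\operatorname{dist}_\infty(x',Q)\le2t\ell_Q$. So in all cases $\ell_R\le4t\ell_Q$. Flatness then gives $|f-p_R|\le E(R)\le4tc_0$ at both $x$ and $x'$.

Write $p_R-p_P$ as the sum of $p_{R'}-p_{R''}$ over $R\subseteq R'\subsetneq P$, where $R''$ is the parent of $R'$. Each term is bounded on $(R')^*$ by $E(R')+E(R'')$. By equivalence of norms on polynomials of degree at most $r$, its Lipschitz constant there is at most $C(E(R')+E(R''))/\ell_{R'}$.

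By flatness, $p_R-p_P$ is therefore $Cc_0/\ell_Q$-Lipschitz on $R^*$. Altogether $|g(x)-g(x')|\le C'c_0t$, and we take $c_0=1/(16C')$. ∎

Suppose $Q$ is mixed and flat in $P$. On $Q^*$, the function $f$ varies by at least $2$, while $g$ varies by at most $3/16$. Thus
$$p_P\text{ varies by more than }1\text{ on }Q^*. \tag{2}$$
Since $p_{Q_0}$ is constant, no mixed cube is flat in $Q_0$.

**Lemma 5.** *For every $P$ and $l\ge0$, at most $C2^{l(D-1)}$ mixed cubes $Q\subseteq P$ of side $2^{-l}\ell_P$ are flat in $P$.*

*Proof.* Rescale so that these cubes have side $1$ and $P$ has side $N=2^l$. Write $p=p_P$, and consider the polynomials
$$\partial_kp\quad(1\le k\le D),\qquad v\cdot\nabla p-\tfrac14\quad(v\in\{-1,1\}^D).$$
Discard any that vanish identically. Call a unit cube of $P$ *exceptional* if one of the remaining polynomials has a zero in its closed concentric fivefold dilate.

We use the following consequence of the main theorem of Wongkew (1993). Let $Z$ be the set of zeros, in a ball of radius $T$, of a nonzero polynomial of degree at most $r$. For $0<a\le T$, the $a$-neighborhood of $Z$ has volume at most $C(D,r)\,aT^{D-1}$. It follows that there are at most $CN^{D-1}$ exceptional cubes.

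Let $Q$ be mixed, flat in $P$ and not exceptional. By (2), $\|\nabla p\|_1>1/3$ at some point of $Q^*$. Assign to $Q$ a vector $v\in\{-1,1\}^D$ with $v\cdot\nabla p=\|\nabla p\|_1$ at that point.

Suppose that $Q,Q+v,\dots,Q+tv$ are all non-exceptional cubes of $P$, with $t\ge6$. We claim that $Q+tv$ is not mixed. The union of the fivefold dilates of these cubes is connected, so throughout it
$$v_k\,\partial_kp\ge0\ \text{ for all }k,\qquad v\cdot\nabla p>\tfrac14 .$$
This union contains the segment from any $x\in Q^*$ to any $x'\in(Q+tv)^*$. For such points, $t/2\le v_k(x'_k-x_k)\le2t$ for every $k$. Integrating along the segment gives $p(x')-p(x)\ge t/8$, while Lemma 4 gives $|g(x')-g(x)|\le t/8$. Hence $f(x')\ge f(x)$. Choosing $x$ with $f(x)\ge1$ shows that $f\ge1$ on $(Q+tv)^*$, which proves the claim.

For fixed $v$, the unit cubes of $P$ lie on at most $DN^{D-1}$ diagonals in direction $v$. Removing the exceptional cubes splits these into at most $CN^{D-1}$ runs. By the claim, each run contains at most six cubes that were assigned $v$. Summing over $v$ and adding the exceptional cubes completes the proof. ∎

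### B.4 Proposition 1: Summing over scales

For each mixed $Q$, let $P(Q)\supseteq Q$ be the smallest cube in which $Q$ is not flat. It exists because $Q$ is not flat in $Q_0$.

Let $N_l(P)$ count the mixed cubes $Q$ with $\ell_Q=2^{-l}\ell_P$ and $Q\subseteq P\subseteq P(Q)$. If $l\ge1$, each of these is flat in a child of $P$. Lemma 5 and the bound of $4^Dn$ mixed cubes per level give
$$N_l(P)\le C\omega_l,\qquad \omega_l=\min\{2^{l(D-1)},n\}. \tag{3}$$
Each cube has at most one ancestor $l$ levels above it, so for every $l$,
$$\sum_P\ell_P^{-\xi}\,2^{l\xi}N_l(P)\le W. \tag{4}$$

By the choice of $P(Q)$,
$$c_0<\sum_{Q\subseteq P\subseteq P(Q)}\frac{\ell_Q}{\ell_P}E(P).$$
Multiply by $\ell_Q^{-\xi}$ and sum over mixed $Q$. With $T(P)=\sum_l2^{l(\xi-1)}N_l(P)$, Cauchy–Schwarz and Lemma 1 give
$$c_0W\le\sum_P\ell_P^{-\xi}E(P)T(P)\le C\|f\|\Big(\sum_P\ell_P^{-\xi}T(P)^2\Big)^{1/2}. \tag{5}$$

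Expand the square, and order its two indices as $l'\le l$. Apply (3) to $l'$ and (4) to $l$:
$$
\begin{aligned}
\sum_P\ell_P^{-\xi}T(P)^2
&\le C\sum_l2^{-l}\Big(\sum_P\ell_P^{-\xi}2^{l\xi}N_l(P)\Big)\sum_{l'\le l}2^{l'(\xi-1)}\omega_{l'}\\
&\le 2CW\sum_{l'}2^{l'(\xi-2)}\omega_{l'}=2CW\Lambda(n).
\end{aligned}
$$
Since $0<W<\infty$, inequality (5) yields $W\le C\Lambda(n)\|f\|^2$. This proves Proposition 1, and with it the upper bounds in parts 2 and 3.

### B.5 Matching training sets

Let $N=2^j\ge8$. There are $N^{D-1}$ cubes $Q\in\mathcal D_j$ whose lower corner $z$ has $z_1=0$. To each, attach the *column* of $r+2$ inputs
$$z+\frac{t}{(r+1)N}\,\mathbf e_1,\qquad t\in\{-1,1,2,\dots,r+1\},$$
with labels $\operatorname{sgn}t$. The column lies in $Q^*$.

A univariate polynomial of degree at most $r$ that equals $1$ at $t=1,\dots,r+1$ is constant, so it cannot equal $-1$ at $t=-1$. The label vector therefore has positive distance, depending only on $r$, from the subspace of polynomial values. Hence every interpolator of the column has $E(Q)\ge c$. By Lemma 1, a training set made of $M$ columns has
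$$\|f_{\rm int}\|^2\ge cMN^{\xi}.$$

For part 3, use all $N^{D-1}$ columns. The function $(r+1)s_{\Omega_1}$ from Lemma 3 satisfies the SVM constraints, so $\rho(S)\ge cN^{m-3}V$. Take the largest power of two $N$ with $(r+2)N^{D-1}\le n$. This gives $\rho_n\gtrsim n^{(m-3)/(D-1)}$ for $m>3$, and $\rho_n\gtrsim\ln n$ for $m=3$.

For part 4, use only the column at $z=0$. Now $(r+1)s_{\Omega_2}$ satisfies the constraints, so $\rho_{r+2}\ge cN^{\xi-2}V$. This tends to infinity with $N$ when $\xi\ge2$. ∎

## Appendix C. Proof of Theorem 2

### C.1 A smooth family of slices

Write $\Delta_\delta\mu(t)=\sum_{i=0}^D(-1)^i\binom Di\mu(t+i\delta)$.

**Lemma 6.** *Let $D\ge3$, and let $K$ be continuous and universal. There are $g\in\mathcal F$ and non-atomic probability measures $\nu_t$, for $0\le t\le1$, with $\nu_t$ concentrated on $\{g=t\}$, such that the following holds. If $\mu(t)=\int K(x,\cdot)\,d\nu_t(x)$, then the numbers*
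$$\eta_j=2^{j(D-1)}\int_0^{1/2}\|\Delta_{2^{-j}}\mu(t)\|_{\mathcal H}^2\,dt\qquad(2^j\ge2D)$$
*have a finite sum.*

*Proof.* Choose a closed ball $B\subset\mathcal X$ and an affine bijection $A$ from $B$ onto $\{|w|\le3\}$. By Tietze's theorem and universality, there is $F\in\mathcal F^D$ with $|F-A|\le1$ on $B$.

For $|z|\le2$, the map $w\mapsto z+w-F(A^{-1}w)$ sends $\{|w|\le3\}$ into itself. By Brouwer's theorem, $F(x)=z$ has a solution in $B$. Let $\sigma(z)$ be the lexicographically least solution. The map $\sigma$ is Borel and injective.

Put $\Phi(z)=K(\sigma(z),\cdot)$ for $|z|\le2$, and $\Phi(z)=0$ otherwise. This is a bounded, compactly supported map into the separable space $\mathcal H$. For a unit vector $\theta$, let $R_\theta(t)$ be its integral over the hyperplane $\theta\cdot z=t$. Fubini's theorem gives $\widehat{R_\theta}(s)=\widehat\Phi(s\theta)$. By polar coordinates and Plancherel's theorem,
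$$\int_{S^{D-1}}\int_{\mathbb R}|s|^{D-1}\|\widehat{R_\theta}(s)\|_{\mathcal H}^2\,ds\,d\theta=2\int\|\Phi(z)\|_{\mathcal H}^2\,dz<\infty .$$
Fix $\theta$ for which the inner integral is finite. Then $R_\theta\in H^{(D-1)/2}(\mathbb R;\mathcal H)$.

Set $g=\theta\cdot F$. Let $\nu_t$ be the image under $\sigma$ of the uniform distribution on $\{|z|\le2,\ \theta\cdot z=t\}$. The volume of this section is smooth and positive for $|t|<2$. So on $[0,1]$, the curve $\mu$ equals $R_\theta$ times a smooth compactly supported function. This product extends $\mu$ to an element of $H^{(D-1)/2}(\mathbb R;\mathcal H)$.

Finally,
$$\sum_j2^{j(D-1)}\big|1-e^{2\pi is2^{-j}}\big|^{2D}\le C|s|^{D-1},$$
as one sees by splitting the sum at $2^j=|s|$. Plancherel's theorem now gives $\sum_j\eta_j<\infty$. ∎

### C.2 The training set

Let $\delta=2^{-j}\le1/(2D)$. Choose $t_0\in[0,\frac12]$ with $\|\Delta_\delta\mu(t_0)\|_{\mathcal H}^2\le2\eta_j\delta^{D-1}$.

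For $i=0,\dots,D$, draw $\lfloor n/(D+1)\rfloor$ independent inputs from $\nu_{t_0+i\delta}$. They are almost surely distinct. Label the inputs from slice $0$ with $+1$ and all others with $-1$.

Let $\mu_i$ be the empirical mean of $K(X,\cdot)$ on slice $i$, and put $w=\sum_i(-1)^i\binom Di\mu_i$. The mean of $w$ is $\Delta_\delta\mu(t_0)$, and its variance is at most $C/n$ because $K$ is bounded. We can therefore fix a realization with
$$\|w\|_{\mathcal H}^2\le2\eta_j\delta^{D-1}+C/n .$$

The coefficients defining $w$ sum to zero. So every interpolator $h+b$ satisfies $\langle h,w\rangle=2$, and hence $\|f_{\rm int}\|\ge2/\|w\|_{\mathcal H}$. On the other hand, $1-2(g-t_0)/\delta$ satisfies the SVM constraints, so $\|f_{\rm SVM}\|\le2\|g\|/\delta$. Therefore
$$\rho_n\ge\frac{c}{\eta_j\delta^{D-3}+(n\delta^2)^{-1}}. \tag{6}$$

If $D\ge4$, take $\delta\asymp n^{-1/(D-1)}$. Since the $\eta_j$ are bounded, (6) gives $\rho_n\ge cn^{(D-3)/(D-1)}$.

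If $D=3$, put $J=\lfloor\frac18\log_2n\rfloor$. By summability, some $j\in(J,2J]$ has $\eta_j\le C/J$. For this $j$ we have $n\delta^2\ge\sqrt n$, so (6) gives $\rho_n\ge c\ln n$. ∎

### C.3 Proof of Remark 3

Suppose $\mathcal F$ is closed under absolute values. Then $g_t=\max\{g-t,0\}$ belongs to $\mathcal F$ for every $t$. The sets $\{t\in[0,\frac12]:\|g_t\|\le M\}$ are closed, by weak compactness of balls in $\mathcal H$. By Baire's theorem, one of them contains an interval $I$.

For small $\delta=2^{-j}$, choose $t_0$ in the left half of $I$ with $\|\Delta_\delta\mu(t_0)\|_{\mathcal H}^2\le2\eta_j\delta^{D-1}/|I|$. The function $(g_{t_0}-g_{t_0+\delta})/\delta$ has seminorm at most $2M/\delta$. It equals $0$ on slice $0$ and $1$ on the other slices. Pairing it with $\Delta_\delta\mu(t_0)$ gives $1\le C\eta_j\delta^{D-3}$. This fails for large $j$, because $\eta_j\to0$. ∎

## Appendix D. Proof of Theorem 3

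Let $N=2^j$ be the largest power of two with $M:=N^{D-1}\le n/A$. The constants $A$ and $\beta\le\frac12$ are chosen below, in that order. Under $\mathbb P_n$:

- with probability $\beta$, the input is uniform on the slab $\frac1{2N}\le x_1\le\frac1N$ and has label $+1$;
- otherwise, it is uniform on the slab $-\frac1N\le x_1\le-\frac1{2N}$ and has label $-1$.

Let $n_+$ be the number of positive samples. With probability tending to one, both labels occur and $n_+\le2\beta n\le2^D\beta AM$.

### D.1 Least squares

Call the $M$ cubes of $\mathcal D_j$ with lower corner on $\{x_1=0\}$ *cells*. For a cell $Q$, let $Q^+$ and $Q^-$ be the parts of the two slabs whose last $D-1$ coordinates range over those of $Q$. Both lie in $Q^*$.

Divide each side of $Q^-$ into equal parts, producing $B$ congruent boxes. Call $Q$ *covered* if every box contains a sample. Take $B=B(D,r)$ large enough that any polynomial $p$ of degree at most $r$ varies by at most $\frac12\sup_{Q^-}|p|$ on each box. On a covered cell, equivalence of norms then gives
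$$\sup_{Q^*}|p|\le C\max_{X_i\in Q^-}|p(X_i)|. \tag{7}$$

A cell is uncovered with probability at most $Be^{-A/(2B)}$. Choose $A$ so that this is at most $1/16$. Changing one sample changes the number of uncovered cells by at most one. Since $M\asymp n$, the bounded-differences inequality shows that, with probability tending to one, at most $M/8$ cells are uncovered.

Consider $-1+2\sum\chi_R$, summed over those $R\in\mathcal D_{j+2}$ for which $\chi_R$ is nonzero at some positive sample. Each $R^*$ has side $3/(4N)$, which is less than the gap between the slabs. So this function interpolates the labels, and by Lemma 2 its squared seminorm is at most $Cn_+N^\xi$.

Put $u=f_\tau+1$. Comparing $f_\tau$ with this interpolator and with the constant $-1$ gives, for every $\tau\ge0$,
$$\|u\|^2\le Cn_+N^\xi,\qquad\sum_{i:\,Y_i=-1}u(X_i)^2\le4n_+ .$$
Apply (7) to the polynomials $p_Q$ approximating $u$, and then use Lemma 1:
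$$\sum_{Q\text{ covered}}\sup_{Q^*}|u|^2\le C\sum_{Q\in\mathcal D_j}E(Q)^2+C\sum_{i:\,Y_i=-1}u(X_i)^2\le C_1n_+ .$$
Here $C_1$ depends only on $D$ and $m$.

Choose $\beta$ so that $C_12^D\beta A\le1/8$. Then at most $M/8$ covered cells have $\sup_{Q^*}|u|\ge1$. Hence $f_\tau<0$ on $Q^+$ for at least $3M/4$ cells, and $\mathcal C(f_\tau)\ge3\beta/4$.

### D.2 The SVM

The function $2s_{\Omega_1}$ satisfies the SVM constraints, so $\|f_{\rm SVM}\|^2\le N^2/(8V)$.

Fix a large power of two $L$. Consider the $(N/L)^{D-1}$ dyadic cubes $P$ of side $L/N$ with lower corner on $\{x_1=0\}$. Their last $D-1$ coordinates divide the two slabs into sets $T_P\subset P^*$, each of probability $(L/N)^{D-1}$.

Apply Lemma 1 to $f_{\rm SVM}$. The sets $T_P$ with $E(P)\ge\frac12$ have total probability at most
$$C(L/N)^{\xi+D-1}\|f_{\rm SVM}\|^2\le CL^{m-1}N^{3-m}/V .$$
This tends to zero when $m>3$. It also tends to zero when $m=3$, because then $V\gtrsim\ln N$.

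Every other test error lies in
$$U=\bigcup_{P:\,E(P)<1/2}\{(x,y):x\in T_P,\ y\,p_P(x)\le\tfrac12\}.$$
The set $U$ contains no training point, since $Y_if_{\rm SVM}(X_i)\ge1$. It is a sublevel set of a linear combination of the functions $\mathbf 1_{T_P}(x)$ and $\mathbf 1_{T_P}(x)\,y\,x^\alpha$ with $|\alpha|\le r$. It therefore belongs to a fixed class of VC dimension at most $v=C(N/L)^{D-1}\asymp nL^{1-D}$.

We use the bound of Blumer et al. (1989). For a class of VC dimension at most $v\le n$, with probability at least $1-1/n$, every set in the class that contains no sample has probability at most $C(v\ln(2en/v)+\ln n)/n$. Thus, with probability tending to one,
$$\mathcal C(f_{\rm SVM})\le CL^{1-D}\ln L+o(1).$$
Since $D\ge2$ and $L$ is arbitrary, $\mathcal C(f_{\rm SVM})\to0$ in probability. ∎
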